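# Tracking Pareto fronts in Hausdorff distance for typical preference cones under distributional shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a contextual bandit with cone-ordered vector rewards can track its Pareto front in Hausdorff distance. For any fixed cone, the worst-case regret is linear. We show, however, that each instance is hard for only a few cones. When the aperture of the cone is drawn at random, the front has the sharp mean modulus of continuity $\min\{K\varepsilon,\varepsilon^{1/M}\}$, for $K$ arms and $M$ objectives. We then determine the minimax Hausdorff regret under unknown covariate shift, up to logarithms, once the horizon exceeds a polynomial in $K$. No gap or margin condition is needed. Without contexts the rate is $K\sqrt T$ for two or three objectives and $K^{3/2-1/(M-1)}\sqrt T$ for more. Uniform sampling from an active set is polynomially suboptimal.

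## 1 Introduction

### 1.1 Background and Motivation

A trial that measures safety and efficacy aims to report the optimal trade-offs for each type of patient, even as the population changes. Shukla and Kumar (2025) model this as a contextual bandit whose reward vectors are ordered by a preference cone, with regret measured by a distance between Pareto fronts. They caution against the Hausdorff distance, and they illustrate separately how the front changes as the cone narrows. This paper connects those two observations.

**Example 1.** Two doses have safety–efficacy vectors $(0.8,0.3)$ and $(0.8+\delta,0.7)$. Under the componentwise order, the first is Pareto optimal exactly when $\delta<0$. An undetectable change in $\delta$ therefore moves the front by $0.4$. Now narrow the cone slightly. Both doses are optimal for all small $|\delta|$, and the difficulty disappears.

With many arms and contexts, an instance can contain such ties for many cones at once. We therefore ask: *for an arbitrary instance, how well can the front be tracked under a typical cone?*

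### 1.2 Contributions

Our results bear on three lines of work.

1. **Stability of Pareto fronts:** Attouch and Riahi (1993) study semicontinuity of cone-extremal points. Bednarczuk (2002) obtains Hölder-type estimates under containment conditions on the set. Theorem 1 needs no condition on the shape of the set. It averages over one scalar parameter of the cone and gives the sharp modulus.

2. **Learning with vector rewards:** Guarantees for Pareto set identification either depend on gaps or accept every nearly undominated arm (Auer et al., 2016; Ararat and Tekin, 2023; Kone et al., 2023). Example 1 shows that such an arm can be far from the front. Elahi et al. (2026) track the exact Pareto set under a Bayesian separation assumption. We give matching bounds for arbitrary means (Theorem 3).

3. **Distribution shift:** Suk and Kpotufe (2021) and Cai et al. (2024) treat scalar rewards, and Shukla and Kumar (2025) treat vector rewards under a margin condition. Our policy adapts to any number of unknown shifts (Theorems 2 and 4). Its optimal rate can be polynomially smaller than both the source rate and the target rate.

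Appendix A credits further ideas.

## 2 Formulation

**Notation.** Throughout, $K,M,T\ge2$, $q=M-1$ and $\Lambda=\log(KT)$. A dyadic number is one of $1,\frac12,\frac14,\dots$. Constants in $\lesssim$ may depend on the cone family (hence on $M$) and on $\sigma,\beta,\gamma,\gamma_0,C_\gamma$ below. They never depend on $K$, $T$ or $t_p$.

**Problem setup and cone order.** Let $\mathcal C\subset\mathbb R^M$ be a closed, convex, pointed cone with an interior point $e$. Fix a linear functional $s$ that is positive on $\mathcal C\setminus\{0\}$ and has $s(e)=1$. Put
$$w(v)=\min\{a:\ v-s(v)e+ae\in\mathcal C\}.$$
The function $w$ is nonnegative and sublinear, and it vanishes exactly on $\mathbb Re$. Fix $\kappa\ge1$ with $w(-v)\le\kappa w(v)$ for all $v$.

**Definition 1 (Cones and fronts).** The cone of *slope* $L\in[1,2]$ is
$$\mathcal C_L=\{v:g_L(v)\ge0\},\qquad g_L=s-Lw.$$
A point $y$ *dominates* $a\ne y$ if $y-a\in\mathcal C_L$. The *front* $\mathcal P_L(A)$ of a finite set $A$ consists of its undominated points.

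Thus $\mathcal C_1=\mathcal C$, and the cones narrow as $L$ grows. For the planar orthant, with $e=(1,1)$ and $s$ the average, $\mathcal C_L$ is generated by $(1,a)$ and $(a,1)$, where $a=(L-1)/(L+1)$.

We use the norm $\|v\|=|s(v)|+2\max\{w(v),w(-v)\}$; any other norm changes only constants. The function $g_L$ is superadditive and $1$-Lipschitz, and
$$\|v\|\le|s(v)|+2\kappa w(v).\tag{1}$$

**Covariate shift model.** Contexts $X_t\in\mathcal X=[0,1)^d$ are independent. Their law is $P$ up to an unknown time $t_p$, and $Q$ for the remaining $\tau=T-t_p\ge1$ rounds. We use the binned form of the dissimilarity of Pathak et al. (2022).

**Definition 2 (Dissimilarity).** For dyadic $h$, let $\rho_h(P,Q)=\sum_BQ(B)/P(B)$. The sum is over half-open dyadic cubes $B$ of side $h$ with $Q(B)>0$.

We have $\rho_h\ge1$, and refining the cubes can only increase $\rho_h$.

**Policies, rewards and noise.** After seeing $X_t$, a policy announces a nonempty set $S_t\subseteq[K]$ and plays an arm $I_t\in S_t$. It observes $\mu_{I_t}(X_t)+\eta_t$. Each coordinate of $\eta_t$ is centered and $\sigma$-sub-Gaussian given $L$, the past, $X_t$ and $I_t$. Lower bounds use independent $N(0,\sigma^2I)$ noise, and they hold even if $I_t\notin S_t$ is allowed.

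### 2.1 Metric and regret

Let $\mathcal P_L(x)$ be the front of $\{\mu_i(x):i\in[K]\}$, and let $d_H$ be the Hausdorff distance. The loss in round $t$ is
$$\mathrm{loss}_t=d_H\big(\{\mu_i(X_t):i\in S_t\},\ \mathcal P_L(X_t)\big).$$

We charge the whole announced set. If only its undominated part were charged, as in the regret definition of Shukla and Kumar, announcing every arm would cost nothing. The formula in their Proposition 1 gives a Hausdorff distance in logarithmic coordinates, which is equivalent to ours on compact subsets of $(0,\infty)^M$.

**Proposition 1 (Fixed cones).** For every fixed $L$ and every policy, some instance with constant means has $\mathbb E\sum_{t>t_p}\mathrm{loss}_t\gtrsim\tau$.

*Proof.* Take $v$ with $g_L(v)=0$ and $\|v\|=1/2$. Let $\mu_1=0$. Let the other means all equal $v$, or all equal $v-\delta e$. Arm 1 is on the front only in the second case, and misclassifying it costs at least $1/2-\delta$. As $\delta\downarrow0$, the total variation distance between the two laws of the history tends to zero. ∎

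From now on, the instance is fixed first. Then $L$ is drawn uniformly from $[1,2]$, independently of the contexts, and revealed to the learner. The *Hausdorff regret* is
$$\mathcal R(T)=\mathbb E\sum_{t=t_p+1}^T\mathrm{loss}_t,$$
where the expectation includes $L$.

An upper bound on $\mathcal R(T)$ has two readings. On every instance, all but a fraction $\delta$ of slopes have expected regret at most $\mathcal R(T)/\delta$. Alternatively, a user who prefers $\mathcal C$ can draw $L$ from $[1,1+\delta]$ and pay a factor $1/\delta$.

**Theorem 1 (Stability for typical cones).** Let $A,A'$ each have at most $K$ points and diameter at most $1$, with $d_H(A,A')\le\varepsilon\le1$. Then
$$\int_1^2d_H\big(\mathcal P_L(A),\mathcal P_L(A')\big)\,dL\ \lesssim\ \min\{K\varepsilon,\ \varepsilon^{1/M}\}.$$
For every $K$ and $\varepsilon$, some pair attains this bound up to a constant.

The proof is in Appendix B.

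### 2.2 Regularity assumption

**Assumption 1.** For a known $\beta\in(0,1]$ and all $i,j,x,x'$,
$$\|\mu_i(x)-\mu_i(x')\|\le\|x-x'\|_\infty^\beta,\qquad\|\mu_i(x)-\mu_j(x)\|\le1.$$

This assumption is in force throughout. It implies $\mathrm{loss}_t\le1$.

## 3 Proposed Policy

The policy eliminates arms on a tree of bins. Its sampling is organized into tasks and queues, defined below.

> **Algorithm 1.** Place a survey on each bin of level $0$. In round $t$:
> 1. Observe $X_t$. Announce the arms active at $X_t$, or $[K]$ if there are none.
> 2. Draw a queue uniformly at random.
> 3. Among its pending tasks on bins containing $X_t$, take one of smallest level, on a bin $B$. Play an arm of that task that is not settled at $B$, and store the reward at $B$ only. If there is no such task, play any announced arm and discard the reward.
> 4. Apply the elimination rule (2). Then process finished tasks until none remain.

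**Definition 3 (Tree partition).** The levels are $\ell=0,\dots,H$, with $H=\lceil\log_2T\rceil+3$. Level $\ell$ has accuracy $\varepsilon_\ell=2^{-\ell}$. Its bins are the dyadic cubes of side $h_\ell$, the largest dyadic number with $h_\ell^\beta\le\varepsilon_\ell/2$. We write $\varepsilon_B$ for the accuracy of the level of $B$.

### 3.1 Policy

**Estimates and elimination.** An arm is *estimated* at a bin $B$ of level $\ell$ once $m_\ell=\lceil c_0\Lambda4^\ell\rceil$ of its rewards are stored there, where $c_0$ is a large constant. Their average is $\hat\mu_i(B)$.

An arm $i$ estimated at $B$ is *eliminated at $B$* if some arm $j$, estimated at a bin $B'\supseteq B$, satisfies
$$g_L\big(\hat\mu_j(B')-\hat\mu_i(B)\big)>\varepsilon_{B'}+3\varepsilon_B.\tag{2}$$
An arm is *active at $x$* if it has not been eliminated at any bin containing $x$. It is *settled at $B$* if it is estimated at $B$ or has been eliminated at a strict ancestor of $B$.

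**Tasks.** A task is a set $J$ of arms attached to a bin $B$. It is *pending* until all of $J$ is settled at $B$, and then it *finishes*. There are two kinds.

- A *survey* has $J=[K]$. When it finishes at $B$, it is copied to the children of $B$. In addition, each arm $i$ estimated at $B$ becomes the *owner* of a new probe on $B$, with *range* $D=8\varepsilon_B$ and
$$J=\{j\text{ estimated at }B:\ \|\hat\mu_j(B)-\hat\mu_i(B)\|\le21\kappa D\}.$$
This new probe finishes at once.

- A *probe* that finishes at $B$ is copied to the children of $B$, with the same $i,D,J$, if two conditions hold. First, $i$ has not been eliminated at $B$ or an ancestor. Second, some $j\in J$ estimated at $B$ has $f_{L,D}(\hat\mu_j(B)-\hat\mu_i(B))\ge-6\varepsilon_B$, where
$$f_{L,D}(v)=s(v)-L\max\{w(v),D\}-2(\|v\|-10\kappa D)_+.$$

The function $f_{L,D}$ is $3$-Lipschitz, is at most $g_L$, and decreases in $L$ at rate at least $D$.

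**Queues.** Let $\mathcal K$ consist of $K$ and the powers $1,2,4,\dots$ below $K$. For $0\le b\le H$ and $k\in\mathcal K$, queue $(b,k)$ contains the surveys of level at most $b$ and the probes of range $8\varepsilon_b$ with $|J|\le k$. There are $O(\Lambda^2)$ queues.

**Other insights.** A probe asks whether its owner is dominated from a distance of about $D$. At accuracy $\varepsilon$, the answer is unclear for only a fraction $O(\varepsilon/D)$ of slopes. Probes involving many arms are slow. However, many arms in a small region must lie close together, so they cannot all produce large jumps of the front. Separate queues stop the slow probes from delaying the fast ones.

## 4 Regret Analysis

Define
$$\varphi(k)=1\wedge\inf_{h\text{ dyadic}}\left[h^\beta+\sqrt{k\min\left\{\frac{\rho_h(P,Q)}{t_p},\frac{\rho_h(Q,Q)}{\tau}\right\}}\right],$$
with source terms read as $\infty$ when $t_p=0$. This is the accuracy available when $k$ arms share the samples.

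**Theorem 2 (Single shift).** Without knowing $P$, $Q$ or $t_p$, Algorithm 1 satisfies
$$\mathcal R(T)\lesssim\Lambda^6\,\tau\max_{k\in[K]}Kk^{-1/q}\varphi(k).$$
For each $L$, with probability at least $1-1/T$, every $S_t$ contains all Pareto arms at $X_t$.

**Discussion.** The term indexed by $k$ corresponds to arms spaced $K^{-1/q}$ apart on a $q$-dimensional front and compared in groups of $k$. A group has diameter about $D=(k/K)^{1/q}$. Each of the $K$ arms is undecided for a fraction $\varphi(k)/D$ of slopes, and it then costs $K^{-1/q}$.

### 4.1 Specialized source–target families

**Assumption 2.** For some $C_\gamma\ge1$ and $0\le\gamma_0\le\min\{\gamma,d\}$, and all dyadic $h$,
$$\rho_h(P,Q)\le C_\gamma h^{-\gamma},\qquad\rho_h(Q,Q)\le C_\gamma h^{-\gamma_0}.$$

Put $p=2+\gamma/\beta$ and $p_0=2+\gamma_0/\beta$, and let
$$\theta(k)=\min\left\{(k/t_p)^{1/p},\ (k/\tau)^{1/p_0}\right\},\qquad\Psi=\max_{k\in[K]}Kk^{-1/q}\theta(k).$$

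**Theorem 3 (Minimax regret).** Over instances satisfying Assumptions 1 and 2,
$$\tau\min\{\Psi,K^{-1/q}\}\ \lesssim\ \inf_{\text{policies}}\ \sup_{(P,Q,\mu)}\mathcal R(T)\ \lesssim\ \Lambda^6\tau\Psi.$$

**Discussion.** The bounds match up to logarithms when $\Psi\le K^{-1/q}$, for example when $\tau\ge K^{2p_0+1}$. Without a shift, the rate is then
$$K^{\,1+\left(\frac1{p_0}-\frac1{M-1}\right)_+}\;T^{\,1-1/p_0}.$$
The exponent of $T$ is the usual one for scalar bandits. The exponent of $K$ changes regime at $M=3+\gamma_0/\beta$. Taking $\gamma_0=0$ gives the rates in the abstract.

**Remark (The two samples are complementary).** If $p_0<q<p$, the maximum defining $\Psi$ can be interior. Take $\beta=\gamma_0=1$, $\gamma=4$, $M=5$ and $t_p\asymp\tau^2/\sqrt K$. Keeping either branch of $\theta$ alone gives $K^{13/12}\tau^{2/3}$. The minimax rate for large $\tau$ is $K^{25/24}\tau^{2/3}$, attained at $k\asymp\sqrt K$. Source data are better for large groups of arms, and target data are better for small ones.

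The next result covers the sampling rule used by Suk and Kpotufe and by Shukla and Kumar.

**Proposition 2 (Uniform sampling).** Suppose a policy draws $I_t$ uniformly from an active set. Suppose also that, for every instance and slope, with probability at least $9/10$ the active set contains all Pareto arms in every round. Then its worst-case regret in Theorem 3 is $\gtrsim\tau\min\{K\theta(K),K^{-1/q}\}$.

For large $T$, with no shift or contexts, this is $K^{3/2}\sqrt T$.

### 4.2 Multiple shifts

Let the contexts be independent with arbitrary laws $P_1,\dots,P_T$. Write $\bar P_t$ for the average of $P_1,\dots,P_{t-1}$. Set $\varphi_1=1$ and, for $t\ge2$,
$$\varphi_t(k)=1\wedge\inf_{h\text{ dyadic}}\left[h^\beta+\sqrt{k\rho_h(\bar P_t,P_t)/(t-1)}\right].$$

**Theorem 4 (Multiple shifts).** In every round, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{loss}_t\lesssim\Lambda^6\max_{k\in[K]}Kk^{-1/q}\varphi_t(k).$$

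**Discussion.** Earlier distributions enter only through their mixture, so Theorem 2 also holds with $P$ the time-weighted mixture of several sources. Appendix C proves the upper bounds and Appendix D the lower bounds.

## 5 Conclusion

Randomizing one parameter of the preference cone makes the Pareto front learnable in Hausdorff distance, without gap or margin conditions. The optimal rate has the scalar dependence on the horizon, and its dependence on the number of arms is set by the dimension of the front. We have not determined the minimax regret when $\Psi>K^{-1/q}$, the optimal logarithmic factors, or the dependence of the constants on $M$.

## References

- Ararat, Ç. and Tekin, C. (2023). Vector optimization with stochastic bandit feedback. *AISTATS*.
- Attouch, H. and Riahi, H. (1993). Stability results for Ekeland's ε-variational principle and cone extremal solutions. *Math. Oper. Res.* 18.
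- Auer, P., Chiang, C.-K., Ortner, R. and Drugan, M. (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.
- Bednarczuk, E. (2002). Hölder-like properties of minimal points in vector optimization. *Control Cybernet.* 31.
- Beier, R. and Vöcking, B. (2004). Random knapsack in expected polynomial time. *J. Comput. Syst. Sci.* 69.
- Cai, C., Cai, T. T. and Li, H. (2024). Transfer learning for contextual multi-armed bandits. *Ann. Statist.* 52.
- Elahi, M. Q., Kocaoglu, M. and Ghasemi, M. (2026). Information-theoretic analysis of multi-objective bandits: Pareto violations & gap-based regret. arXiv:2611.29808.
- Henig, M. (1982). Proper efficiency with respect to cones. *J. Optim. Theory Appl.* 36.
- Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *STOC*.
- Kone, C., Kaufmann, E. and Richert, L. (2023). Adaptive algorithms for relaxed Pareto set identification. *NeurIPS*.
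- Pathak, R., Ma, C. and Wainwright, M. (2022). A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*.
- Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. *Ann. Statist.* 41.
- Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* 30.
- Shukla, A. and Kumar, P. R. (2025). Vector preference-based contextual bandits under distributional shifts. arXiv:2508.15966.
- Suk, J. and Kpotufe, S. (2021). Self-tuning bandits over unknown covariate-shifts. *ALT*.
- Xu, M. (2026). Balanced sampling in stochastic multi-objective bandits. arXiv:2610.35551.

# Appendix

## A Related Work

1. **Perturbing the problem:** Varying the ordering cone is the idea behind proper efficiency in the sense of Henig (1982). Smoothed analysis of Pareto sets perturbs the objective values instead (Beier and Vöcking, 2004). Random thresholds stabilize decisions in replicable learning (Impagliazzo et al., 2022). The instability in Proposition 1 is well known; Xu (2026) uses it for a lower bound on fair sampling.

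2. **Algorithms:** Elimination on a tree of bins follows Perchet and Rigollet (2013) and Suk and Kpotufe (2021). Sampling only the arms involved in undecided comparisons appears in Auer et al. (2016) and Kone et al. (2023).

3. **Combining samples:** In regression, two samples can beat either one by covering different parts of the context space (Schmidt-Hieber and Zamolodtchikov, 2024). In Section 4.1 they serve different group sizes.

## B Properties of Pareto fronts

Fix a finite set $A$ and $r>0$. Tile $\ker s$ by congruent cubes of diameter $r/2$. A *column* is such a cube plus $\mathbb Re$. Cutting the columns where $s$ is a multiple of $r/2$ gives *$r$-cells*, of diameter at most $r$. For $a\in A$ and a cell $Z$ meeting $A$, put
$$\lambda^r(a)=\max_{y\in A}\frac{s(y-a)}{\max\{w(y-a),r\}},\qquad\lambda(Z)=\min_{a\in A\cap Z}\lambda^r(a).$$
Call $Z$ *exposed* if $\lambda(Z)\le3$. None of these objects depends on $L$.

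**Lemma 1 (Cells).**

(a) If some $a\in A\cap Z$ is at distance more than $7\kappa r$ from $\mathcal P_L(A)$, then $\lambda(Z)\ge L$.

(b) A ball of radius $R\ge r$ meets $O((R/r)^q)$ exposed cells.

*Proof.* (a) Every $a'\in A\cap Z$ is more than $6\kappa r$ from the front. Let $y$ be a front point dominating $a'$, and put $v=y-a'$. Then $s(v)\ge Lw(v)$, so (1) gives $6\kappa r<3\kappa s(v)$. Hence $s(v)\ge L\max\{w(v),r\}$.

(b) Take two points of one column with $\lambda^r\le3$. Their differences have $w\le r$, so their values of $s$ differ by at most $3r$. A column therefore has $O(1)$ exposed cells. The ball meets $O((R/r)^q)$ columns. ∎

**Lemma 2 (Hard configuration).** There is a constant $c>0$ with the following property. Let $1\le k\le K/2$, $n=\lfloor K/(2k)\rfloor$, $D=cn^{-1/q}$ and $0<\varepsilon\le cD/K$. There is a list of $K$ points, of diameter at most $1/2$, containing $n$ blocks of $k$ *leaders* and $k$ *followers*. The followers $i$ have disjoint intervals $\mathcal I_i\subset[1,2]$ with
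$$K^{-1/q}\sum_i|\mathcal I_i|\gtrsim Kk^{-1/q}\varepsilon.\tag{3}$$
After any set of leaders is raised by $\varepsilon e$:

(i) each follower is at distance $\gtrsim K^{-1/q}$ from all other points;

(ii) for $L\in\mathcal I_i$, follower $i$ is on the front exactly when no leader of its block is raised;

(iii) for every $L$, every block has a leader on the front.

*Proof.* Choose vectors $z_i\in\{z\in\ker s:0.6\le w(z)\le0.9\}$, one follower at a time. Require
$$\|z_i-z_j\|\ge c_1k^{-1/q}\ \text{ within a block},\qquad|w(z_i)-w(z_j)|\ge c_1/K\ \text{ for all }i\ne j.$$
The volume of $\{w\le a\}$ in $\ker s$ is proportional to $a^q$. So each step excludes volume $O(c_1^q+c_1)$, and a small constant $c_1$ works.

Choose block centers on a grid in $\ker s$, at mutual distance at least $8\kappa D$ and with diameter $O(Dn^{1/q})=O(c)$. In the block with center $y$, put all leaders at $y+De$ and follower $i$ at $y-Dz_i$. Put leftover points at the position of the first block's leaders, and never raise them. For small $c$ the diameter is at most $1/2$. Property (i) follows from $Dk^{-1/q}\asymp K^{-1/q}$.

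Points of different blocks are incomparable, because their differences have $w\ge2D>|s|$. Followers are mutually incomparable, because they all have $s=0$. The highest leader of each block is undominated, which is (iii).

A leader at height $s=D'$ dominates follower $i$ of its block exactly when $L\le D'/(Dw(z_i))$. So (ii) holds with
$$\mathcal I_i=\big(1/w(z_i),\ (1+\varepsilon/D)/w(z_i)\big].$$
These intervals have lengths between $\varepsilon/D$ and $2c/K$, and their left endpoints are $c_1/K$ apart. For small $c$ they are disjoint and lie in $[1,2]$. Their total length is at least $K\varepsilon/(4D)$, which gives (3). ∎

**Proof of Theorem 1.** For $a\in A$ let $\Delta_a(L)=\max_{y\in A}g_L(y-a)\ge0$. Put
$$E(L)=\max\{\operatorname{dist}(a,\mathcal P_L(A)):\ a\in A,\ \Delta_a(L)\le2\varepsilon\}.$$
A point of $\mathcal P_L(A')$ is within $\varepsilon$ of some $a\in A$, and this $a$ has $\Delta_a(L)\le2\varepsilon$ because $g_L$ is $1$-Lipschitz. So the point is within $\varepsilon+E(L)$ of $\mathcal P_L(A)$. By symmetry it suffices to bound $\int E$.

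*The bound $K\varepsilon$.* The function $\Delta_a$ is convex, piecewise linear and nonincreasing. By superadditivity, some maximizer $y$ lies on the front. Where $\Delta_a$ is differentiable, $w(y-a)=|\Delta_a'(L)|$. Hence (1) gives
$$\operatorname{dist}(a,\mathcal P_L(A))\le\Delta_a(L)+4\kappa|\Delta_a'(L)|.$$
The integral of the right side over $\{\Delta_a\le2\varepsilon\}$ is at most $(2+8\kappa)\varepsilon$. Sum over $a$.

*The bound $\varepsilon^{1/M}$.* Suppose $2\varepsilon\le r\le1$ and $E(L)>7\kappa r$. Let $a$ attain $E(L)$, and let $Z$ be its $r$-cell. By Lemma 1(a) and $\Delta_a(L)\le2\varepsilon$,
$$L\le\lambda(Z)\le L+2\varepsilon/r\le3.$$
By Lemma 1(b), such slopes $L$ have measure $O(\varepsilon r^{-M})$. Integrating this tail bound over $r\ge2\varepsilon^{1/M}$ gives $\int E\lesssim\varepsilon^{1/M}$.

*Sharpness.* Apply Lemma 2 with $k=1$ and $K'=\max\{2,\min\{K,\lfloor\varepsilon^{-q/M}\rfloor\}\}$ points. Raise every leader by $\min\{\varepsilon,cD/K'\}$, which is of order $\varepsilon$. By (i), (ii) and (3), the integral is $\gtrsim K'\varepsilon\asymp\min\{K\varepsilon,\varepsilon^{1/M}\}$. ∎

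## C Proof of the upper bounds

We first check that $I_t\in S_t$. A pending task below level $0$ is a copy of one that finished at the parent bin. So an arm is sampled at such a bin only after being estimated at its parent. An arm that is unsettled at $B$ therefore has no estimate at $B$ or below. It is also not eliminated above $B$, so it is active throughout $B$.

Let $\mathcal G$ be the event that $\|\hat\mu_i(B)-\mu_i(x)\|\le\varepsilon_B$ for every completed estimate and every $x\in B$.

**Lemma 3 (Concentration).** For every $L$, $\Pr(\mathcal G\mid L)\ge1-1/T$. On $\mathcal G$, every Pareto arm at $x$ is always active at $x$.

*Proof.* The means vary by at most $\varepsilon_B/2$ on $B$. Consider an estimate that receives its first reward in a given round. Whether a round contributes to it is decided before that round's noise is drawn, and at most $m_\ell$ rounds contribute. By the sub-Gaussian martingale inequality, each coordinate of its noise sum exceeds $ym_\ell$ in absolute value with probability at most $2e^{-m_\ell y^2/(2\sigma^2)}$.

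Take $y$ to be a small multiple of $\varepsilon_\ell$. A union bound over $M$ coordinates and $T$ starting rounds proves the first claim for large $c_0$. On $\mathcal G$, (2) implies $g_L(\mu_j(x)-\mu_i(x))>0$ throughout $B$, which proves the second. ∎

Fix a round $t\ge2$ and write $x=X_t$ and $\mu_i=\mu_i(x)$. The *path* is the set of bins containing $x$.

**Lemma 4 (Surviving arms).** Assume $\mathcal G$, and consider any moment at which eliminations are up to date. Let $i$ be estimated but not eliminated at a bin $B$ of the path, and let $j$ be settled at $B$. Then $g_L(\mu_j-\mu_i)\le6\varepsilon_B$. If $j$ is not estimated at $B$, then $g_L(\mu_j-\mu_i)<0$.

*Proof.* If $j$ is estimated at $B$, the failure of (2) gives the bound $4\varepsilon_B+2\varepsilon_B$.

Otherwise $j$ was eliminated at a strict ancestor $B'$ by some estimate $\hat\mu_{j'}(B'')$. That estimate does not eliminate $i$ at $B$. By superadditivity,
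$$g_L\big(\hat\mu_j(B')-\hat\mu_i(B)\big)<(\varepsilon_{B''}+3\varepsilon_B)-(\varepsilon_{B''}+3\varepsilon_{B'}).$$
Hence $g_L(\mu_j-\mu_i)<4\varepsilon_B-2\varepsilon_{B'}\le0$. ∎

**Lemma 5 (Few probes continue).** Let $G_{i,D}(L)=\max_{j\in[K]}f_{L,D}(\mu_j-\mu_i)$. On $\mathcal G$, if a probe with owner $i$ and range $D$ is copied from a bin $B$ of the path, then $|G_{i,D}(L)|\le12\varepsilon_B$.

*Proof.* The copying rule and the Lipschitz bound on $f_{L,D}$ give $G_{i,D}(L)\ge-12\varepsilon_B$.

For the upper bound, Lemma 4 covers every arm settled at $B$. Any other arm $j$ lies outside $J$ and was estimated at the bin where the probe was created. So $v=\mu_j-\mu_i$ has $\|v\|\ge21\kappa D-D/4\ge20\kappa D$. It follows that $f_{L,D}(v)\le\|v\|-2(\|v\|-10\kappa D)\le0$. ∎

Call a queue *late at level $\ell$* if, at the start of round $t$, it has a pending task of level at most $\ell$ on the path.

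**Lemma 6 (Delay).** Let $b\le\ell\le H$ and $D=8\varepsilon_b$. If $\varepsilon_\ell\ge4\varphi_t(k)$, then
$$\Pr\big(\mathcal G,\ (b,k)\text{ is late at level }\ell\big)\lesssim\frac{\Lambda^3K\varphi_t(k)^2}{D\varepsilon_\ell}.$$

*Proof.* Condition on $X_t=x$, and let $B$ be its bin of level $\ell$. Let $n$ count the earlier rounds in which the context lay in $B$ and queue $(b,k)$ was drawn.

Apart from the initial surveys, every task of this queue is created when another task of the queue finishes, on the same bin or its parent. So a late queue had a pending task of level at most $\ell$ on the path in every earlier round. All $n$ rounds were therefore spent on such tasks. By Lemma 5, on $\mathcal G$,
$$n\le W:=K\sum_{u\le b}m_u+k\sum_{b<u\le\ell}m_u\,\#\{i:|G_{i,D}(L)|\le24\varepsilon_u\}.$$

The variable $W\ge1$ depends only on $x$ and $L$. Since $G_{i,D}$ decreases at rate at least $D$, the count in the sum has mean at most $48K\varepsilon_u/D$. Thus
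$$\mathbb E_LW\lesssim\Lambda\left(\frac K{D^2}+\frac{kK}{D\varepsilon_\ell}\right)\lesssim\frac{\Lambda kK}{D\varepsilon_\ell}.$$

The count $n$ is independent of $L$. It is a sum of independent Bernoulli variables with total mean $\nu\gtrsim(t-1)\bar P_t(B)/\Lambda^2$. Therefore
$$\mathbb E\frac1{n+1}=\int_0^1\mathbb Ey^n\,dy\le\int_0^1e^{-\nu(1-y)}dy\le\frac1\nu,$$
and $\Pr(n\le W)\le\mathbb E[2W/(n+1)]\le2\,\mathbb E_LW/\nu$. Averaging over $x$ bounds the probability in the lemma by a constant times
$$\frac{\Lambda^3K}{D\varepsilon_\ell}\cdot\frac{k\rho_{h_\ell}(\bar P_t,P_t)}{t-1}.$$

Finally, $\varphi_t(k)\le1/4$, so some $h$ makes the bracket defining $\varphi_t(k)$ at most $2\varphi_t(k)$. Then $h^\beta\le\varepsilon_\ell/2$, so $h\le h_\ell$ and $\rho_{h_\ell}\le\rho_h$. The second factor is thus at most $4\varphi_t(k)^2$. ∎

Now apply Appendix B to $A=\{\mu_i:i\in[K]\}$. For dyadic $r\le D$ and $k\in\mathcal K$, let $\mathcal Z(r,D,k)$ be the set of exposed $r$-cells that contain an arm having more than $k/2$ arms within distance $22\kappa D$. This set does not depend on $L$.

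**Lemma 7 (Packing).** $|\mathcal Z(r,D,k)|\lesssim N:=K\min\{1,(D/r)^q/k\}$.

*Proof.* At most $K$ cells are occupied. Take a maximal $45\kappa D$-separated set of arms having more than $k/2$ arms within $22\kappa D$. Their neighborhoods are disjoint, so there are at most $2K/k$ of them. Every cell in $\mathcal Z(r,D,k)$ meets a ball of radius $45\kappa D$ around one of them. Apply Lemma 1(b). ∎

**Lemma 8 (Causes of a large loss).** Assume $\mathcal G$. Let $r\in[1/T,1]$ be dyadic, and suppose $\mathrm{loss}_t>7\kappa r$. Then one of the following holds.

(A) Queue $(b,1)$ is late at level $b$, where $\varepsilon_b=r/8$.

(B) There are a dyadic $D\ge r$, a size $k\in\mathcal K$ and a cell $Z\in\mathcal Z(r,D,k)$ with the following property, where $\varepsilon_b=D/8$. For each $\ell\in[b,H]$, either queue $(b,k)$ is late at level $\ell$, or $0\le\lambda(Z)-L\le6\varepsilon_\ell/D$.

*Proof.* The set $S_t$ contains the Pareto arms, so some active arm $i$ is more than $7\kappa r$ from the front. Let $Z$ be its cell. Lemma 1(a) gives $\lambda:=\lambda^r(\mu_i)\ge\lambda(Z)\ge L$. Let $j$ attain $\lambda$, and put $v=\mu_j-\mu_i$ and $\omega=\max\{w(v),r\}$. Then $s(v)=\lambda\omega$.

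If $\lambda>3$, then $g_L(v)\ge r>6(r/8)$. By Lemma 4, the survey of accuracy $r/8$ on the path cannot have finished. This gives (A).

If $\lambda\le3$, take the dyadic $D$ with $D\le\omega<2D$. Then $D\ge r$ and $\max\{w(v),D\}=\omega$. Also $\|v\|\le10\kappa D$ by (1). Hence
$$g_L(v)\ge f_{L,D}(v)=(\lambda-L)\omega\ge(\lambda(Z)-L)D\ge0.\tag{4}$$
Choose $k\in\mathcal K$ so that the number of arms within $22\kappa D$ of $\mu_i$ lies in $(k/2,k]$. Then $Z\in\mathcal Z(r,D,k)$.

Suppose queue $(b,k)$ is not late at level $\ell$. The survey of level $b$ on the path has then finished, and $i$ owns a probe of range $D$. All arms of this probe are within $22\kappa D$ of $\mu_i$, so it belongs to the queue. By (4) and Lemma 4, $j$ was estimated when the probe was created. Since $\|v\|\le10\kappa D$, it lies in $J$.

Whenever this probe finishes at a bin $B$ of the path, the same lemma shows that $j$ is estimated at $B$. By (4), the estimated value of $f_{L,D}$ is at least $-6\varepsilon_B$, so the probe is copied. It has therefore finished at level $\ell$. Lemma 4 gives $g_L(v)\le6\varepsilon_\ell$, and (4) gives (B). ∎

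**Proof of Theorem 4.** The case $t=1$ is trivial. Write $\Psi_t=\max_kKk^{-1/q}\varphi_t(k)$, and note that $\varphi_t(k)\ge T^{-1/2}$.

Fix $r,D,k$ and put $\phi=\varphi_t(k)$. Note that $1\le N\le K$. We claim that
$$\Pr\big(\mathcal G,\ \text{(B) holds with }D,k\big)\lesssim\Lambda^3\sqrt{KN}\,\phi/D.\tag{5}$$
If $8\phi\sqrt{K/N}>D/8$, the right side is bounded below by a constant. Otherwise choose $\ell\in[b,H]$ with
$$4\phi\sqrt{K/N}\le\varepsilon_\ell<8\phi\sqrt{K/N}.$$
Given $x$, each cell accounts for an interval of slopes of length $6\varepsilon_\ell/D$. Lemmas 6 and 7 therefore bound the probability by a constant times $N\varepsilon_\ell/D+\Lambda^3K\phi^2/(D\varepsilon_\ell)$. This proves (5).

With $y=D/r\ge1$,
$$\frac rD\sqrt{KN}=\frac Ky\min\{1,y^{q/2}k^{-1/2}\}.$$
For $q\ge2$ this is at most $Kk^{-1/q}$. For $q=1$ it is at most $Kk^{-1/2}$, and we use $\varphi_t(k)\le\sqrt k\,\varphi_t(1)$. In both cases, $r$ times the probability in (5) is $O(\Lambda^3\Psi_t)$.

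For (A), either $r<32\varphi_t(1)$, or Lemma 6 applies with $\ell=b$. Using $\min\{1,a\}\le\sqrt a$, both cases give
$$r\Pr(\mathcal G,\text{(A)})\lesssim\Lambda^{3/2}\sqrt K\,\varphi_t(1)\lesssim\Lambda^3\Psi_t.$$

Finally, by Lemma 3,
$$\mathbb E\,\mathrm{loss}_t\lesssim\frac1T+\sum_{\text{dyadic }r\ge1/T}r\Pr(\mathcal G,\ \mathrm{loss}_t>7\kappa r).$$
There are $O(\Lambda^3)$ triples $(r,D,k)$, so the total is $O(\Lambda^6\Psi_t)$. ∎

**Proof of Theorem 2.** With $u=t-1-t_p$,
$$\frac{\rho_h(\bar P_t,Q)}{t-1}\le\min\left\{\frac{\rho_h(P,Q)}{t_p},\frac{\rho_h(Q,Q)}u\right\}.$$
Hence $\varphi_t(k)\le\sqrt{\tau/\max\{u,1\}}\,\varphi(k)$. For $u=0$ this uses $\varphi_t\le1\le k\rho_h(Q,Q)$. Sum Theorem 4 over $0\le u<\tau$. The last assertion is Lemma 3. ∎

**Upper bound in Theorem 3.** If $\theta(k)<1$, choosing $h^\beta\asymp\theta(k)$ gives $\varphi(k)\lesssim\theta(k)$. If $\theta(k)\ge1$, this inequality is immediate. Apply Theorem 2. ∎

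## D Proof of the lower bounds

**Lower bound in Theorem 3.** Restricting the maximum in $\Psi$ to $k\le K/2$ changes it by a constant factor. Fix such a $k$. Take the configuration of Lemma 2 with
$$\varepsilon=c_2\min\{\theta(k),D/K\},$$
where $c_2$ is a small constant. Let $h$ be the smallest dyadic number with $h^\beta\ge2\varepsilon$.

*Contexts.* Since $\gamma_0\le d$, there are nested families of $2^{\lfloor j\gamma_0\rfloor}$ dyadic cubes of side $2^{-j}$, for $j\ge0$. Take the $n_0\in[h^{-\gamma_0}/2,h^{-\gamma_0}]$ cubes of side $h$. Let $Q$ be uniform on their centers and $Q'$ uniform on their lower corners. Put
$$P=\zeta Q+(1-\zeta)Q',\qquad\zeta=h^{\gamma-\gamma_0}.$$
At scales $h'\ge h$, both dissimilarities equal the number of occupied cubes, which is at most $h'^{-\gamma_0}$. At smaller scales, $\rho_{h'}(Q,Q)=n_0$ and $\rho_{h'}(P,Q)\le n_0/\zeta\le h^{-\gamma}$. So Assumption 2 holds.

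The expected number of visits to a given center is $\nu=(\zeta t_p+\tau)/n_0$. It satisfies
$$\nu\varepsilon^2\lesssim t_p\varepsilon^p+\tau\varepsilon^{p_0}\le2c_2^2k.\tag{6}$$

*Means.* Give each pair of a cube and a block an independent label, also independent of $L$. The label is $0$ with probability $1/2$, and otherwise it is a uniformly chosen leader of the block. Start from the constant means of Lemma 2. Add to the mean of each chosen leader the bump
$$\varepsilon\,(1-2\|x-x_c\|_\infty/h)_+\,e,$$
where $x_c$ is the center of the cube. This bump vanishes at every other support point of $P$ and $Q$. Between contexts at distance $\delta$, each mean changes by at most $\varepsilon\min\{1,2\delta/h\}\le\delta^\beta$. So Assumption 1 holds.

*Testing.* Fix $t>t_p$. Condition on a value $L\in\mathcal I_i$ and on $X_t=x_c$. Condition also on all labels except the one for this cube and the block of follower $i$. Let $\mathbb P_0,\mathbb P_1,\dots,\mathbb P_k$ be the laws of the history under the possible values of that label.

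Let $N_j$ count the earlier plays of leader $j$ at $x_c$. The chain rule for relative entropy gives
$$\frac1k\sum_{j=1}^k\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac{\varepsilon^2\|e\|_2^2}{2\sigma^2k}\sum_{j=1}^k\mathbb E_0N_j\lesssim\frac{\nu\varepsilon^2}k.$$
By (6), this is at most $1/8$ for small $c_2$. By Pinsker's inequality and convexity, $\mathbb P_0$ is within total variation $1/4$ of $\frac1k\sum_j\mathbb P_j$.

By Lemma 2(ii), the decision whether $i\in S_t$ therefore disagrees with the front with probability at least $3/8$. By Lemma 2(i), either error costs $\gtrsim K^{-1/q}$. Integrating over $L$ and using (3),
$$\mathbb E\,\mathrm{loss}_t\gtrsim Kk^{-1/q}\varepsilon\asymp\min\{Kk^{-1/q}\theta(k),\ K^{-1/q}\}.$$
Sum over $t$. The prior does not depend on $L$, so some fixed instance has at least this average regret. Maximize over $k$. ∎

**Proof of Proposition 2.** Use the same construction with $k=1$ and $\varepsilon=c_2\min\{\theta(K),D/K\}$. Now $\nu\varepsilon^2\lesssim c_2^2K$. By Lemma 2(iii), there are always at least $n=\lfloor K/2\rfloor$ Pareto arms.

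Modify the policy so that it plays uniformly on $[K]$ whenever its active set has fewer than $n$ arms. The modified policy plays a given leader at $x_c$ at most $\nu/n$ times in expectation. The relative entropy is thus $O(c_2^2)$, and the testing error is again at least $3/8$.

On each instance and for each slope, the two policies can be coupled to have the same history before round $t$ with probability at least $9/10$. So the original policy errs with probability at least $3/8-1/10$. By (3), its expected loss in each round is $\gtrsim K\varepsilon\asymp\min\{K\theta(K),K^{-1/q}\}$. ∎
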